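\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem*{thmA}{Theorem A}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cO}{\mathcal O}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks

\begin{document}

\title[UNIFORM TRACKING FOR THE KAWAHARA EQUATION]{UNIFORM TRACKING FOR THE KAWAHARA EQUATION MODULO FORCED FOURIER MODES}
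\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Kawahara equation on the circle in the mean-zero Sobolev spaces $H^s_0$, $s=0,1,2,\dots$. We show that a force in the span of $\sin x$ and $\cos x$ can make all Fourier modes except the first follow any continuous path, uniformly in time in the $H^s$ norm, with arbitrarily small error. More generally, we force a finite symmetric set $I$ of frequencies, leave a nonempty symmetric subset $F\subset I$ unconstrained, and allow a small error in the initial state. We determine all $(I,F,s)$ for which every path can be followed in this sense. If $s\ge5$, or if $F$ is a single harmonic, the condition is that $I$ meet every nonzero residue class modulo $\gcd F$. If $F$ contains two different harmonics, the class of order two may be missed when $s\le4$, and no arithmetic condition is needed when $s=0$.
\end{abstract}

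\keywords{Kawahara equation, approximate tracking, low-mode forcing, geometric control theory.}
\subjclass{93B05, 35Q53, 93C20.}
\maketitle

\section{Introduction}

The Kawahara equation \cite{Kaw} describes weakly nonlinear long waves in media where third-order and fifth-order dispersion are comparable. We study its forced version
\begin{equation}\label{eq}
u_t-u_{xxxxx}+u_{xxx}+uu_x=\eta(t,x),\qquad x\in\T=\R/2\pi\Z .
\end{equation}
For $s\in\N=\{0,1,\dots\}$, let $H^s_0$ be the space of real functions $u=\sum_{k\ne0}\hat u_ke^{ikx}$ with $\|u\|_s^2=\sum|k|^{2s}|\hat u_k|^2<\infty$. We write $\|\cdot\|=\|\cdot\|_0$, $H_0^\infty=\bigcap_sH^s_0$ and $\Z^*=\Z\setminus\{0\}$. For a finite symmetric set $I=-I\subset\Z^*$, let $\cH(I)$ be the real span of $\sin kx$ and $\cos kx$, $k\in I$. A \emph{control} is a piecewise constant function of time with values in $\cH(I)$, and a \emph{trajectory} is a solution of \eqref{eq} driven by a control.

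Zhang and Zhao \cite{ZZ} proved local exact controllability of \eqref{eq} by forces localized in space. The study of forces acting on finitely many Fourier modes goes back to Agrachev and Sarychev \cite{AS05,AS06}. Their method was applied to the KdV equation by Chen \cite{Chen} and to \eqref{eq} by Ahamed and Mondal, who obtained the following result.

\begin{thmA}[\cite{AM}]
Let $T>0$ and $s\in\N$. The set of states reached at time $T$ is dense in $H^s_0$ for every initial state if and only if $\gcd I=1$.
\end{thmA}

Later work includes a construction of controls depending continuously on the data \cite{Mon} and an extension to the Benjamin--Ono equation \cite{Zhao}.

These results concern the state at the final time. To use up the time $T$, the proof of Theorem A alternates free motion near the target $u_1$ with short corrections. Each correction passes through states that are very large, also in modes that are not forced. Some excursion cannot be avoided. Indeed, a uniform limit of trajectories satisfies the unforced equation at every frequency outside $I$, so the whole solution can be held arbitrarily close to $u_1$ only if $u_1$ is a steady state for a force in $\cH(I)$. This leads to our question: \emph{which modes must be allowed to become large, if all the others are to stay near the target, or to follow a prescribed path, at all times?}

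Fix a nonempty symmetric set $F\subset I$ of \emph{free} frequencies, and let $\Pi$ be the projection that deletes the modes in $F$.

\begin{definition}\label{def}
A path $\gamma\in C([0,T];H^s_0)$ is \emph{trackable} if for every $\varepsilon>0$ there is a trajectory $u$ such that
\begin{equation}\label{track}
\sup_{0\le t\le T}\|\Pi(u(t)-\gamma(t))\|_s+\|u(0)-\gamma(0)\|_s+\|u(T)-\gamma(T)\|_s<\varepsilon .
\end{equation}
It is \emph{trackable from its initial point} if, in addition, one can take $u(0)=\gamma(0)$.
\end{definition}

The answer is expressed through the residue classes that the force misses. Put
\[
g=\gcd F,\qquad U=\{j\in\Z/g\Z:\ j\ne0\text{ and no element of $I$ is congruent to }j\}.
\]
Note that $F\neq\{\pm g\}$ exactly when $F$ has at least two positive elements.

\begin{theorem}\label{main}
Let $T>0$, $s\in\N$, and let $\emptyset\ne F\subset I\subset\Z^*$ be finite and symmetric. Every path in $C([0,T];H^s_0)$ is trackable if and only if one of the following holds:
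\begin{enumerate}[(a)]
\item $U=\emptyset$;
\item $F\ne\{\pm g\}$, $g$ is even, $U=\{g/2\}$, and $s\le4$;
\item $F\ne\{\pm g\}$ and $s=0$.
\end{enumerate}
In case \textup{(a)}, every path is trackable from its initial point. If none of \textup{(a)--(c)} holds, tracking fails for some path even when the two endpoint terms are dropped from \eqref{track}.
\end{theorem}

The choice $F=I$ gives the following strengthening of the positive part of Theorem A.

\begin{corollary}\label{cor}
Let $\gcd I=1$, for instance $I=\{\pm1\}$. For every $s\in\N$, $\gamma\in C([0,T];H^s_0)$ and $\varepsilon>0$ there is a trajectory with $u(0)=\gamma(0)$, $\|u(T)-\gamma(T)\|_s<\varepsilon$ and
\[
\sum_{k\notin I}|k|^{2s}|\hat u_k(t)-\hat\gamma_k(t)|^2<\varepsilon^2\qquad\text{for all }t\in[0,T].
\]
\end{corollary}

\begin{remark}
Unlike Theorem A, the criterion depends on $s$, and the condition $\gcd I=1$ is neither necessary nor sufficient:
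\[
\begin{array}{lll}
I&F&\text{every path is trackable for}\\ \hline
\{\pm1,\pm3\}&\{\pm3\}&\text{all }s\\
\{\pm1,\pm4\}&\{\pm4\}&\text{no }s\\
\{\pm1,\pm4,\pm8\}&\{\pm4,\pm8\}&s\le4\text{ only}\\
\{\pm2,\pm4\}&I&s\le4\text{ only}\\
\{\pm3,\pm6\}&I&s=0\text{ only.}
\end{array}
\]
In the last two examples the error in the initial state is needed, because a trajectory starting from $0$ remains $2\pi/g$-periodic.
\end{remark}

The closest earlier results on tracking by low-mode forces use the relaxation norm $\sup_t\|\int_0^t(u-\gamma)\,dt'\|$, which allows large fast oscillations in every mode. They are due to Nersesyan \cite{Ner} for the Navier--Stokes system and to Koike, Nersesyan, Rissel and Tucsnak \cite{KNRT} for the Euler equations. Rissel and Tucsnak \cite{RT} treat finite-dimensional quadratic systems in that norm and point out obstructions in stronger ones; see also \cite[Section 6.2]{HMT}. Uniform approximation of paths is classical for bracket-generating systems without drift in finite dimension \cite{HH,Liu}. For bilinear Schr\"odinger equations, the moduli of the coefficients can be tracked after a change of time \cite{BCCS}. We know of no earlier result giving uniform tracking outside finitely many modes for a PDE with a finite-dimensional additive force.

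The proof of sufficiency starts from the fact that a large free harmonic acts on the rest of the solution as a transport velocity. Its self-interaction would spoil the second harmonic, and we cancel this interaction by a fast oscillation. We then take sums and brackets of the motions obtained. That the motions realizable in small time form a Lie algebra is a known principle, developed by Beauchard and Pozzoli \cite{BP1,BP2}. We need a version in which $\Pi u$ stays close to the intended curve throughout. This proves (a).

In cases (b) and (c) the realizable motions do not fill all directions. We therefore deform the path slightly until its defect in the equation is realizable, in the spirit of corrugation arguments \cite{Gro}. In (b) we change its fourth derivative along certain curves, which costs little in $H^4$. In (c) we add wave triads that are small in $L^2$ and interact strongly. Case (c) also uses a nearly resonant travelling wave that rotates a single Fourier mode, an analogue of the AC Stark shift. For necessity we exhibit three quantities whose rate of change is bounded independently of the free modes.

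Section \ref{s2} states the analytic results. Section \ref{s3} constructs the realizable motions, and Section \ref{s4} proves Theorem \ref{main}. The proofs of the analytic results occupy Section \ref{s5}.

\section{Well-posedness and Two Asymptotic Properties}\label{s2}

Put $L=\partial_x^5-\partial_x^3$, so that \eqref{eq} reads $u_t=Lu-uu_x+\eta$. Then $Le^{ikx}=i\omega_ke^{ikx}$ with $\omega_k=k^5+k^3$, and
\begin{equation}\label{res}
\omega_{k_1}+\omega_{k_2}+\omega_{k_3}=k_1k_2k_3\Big(3+\tfrac52(k_1^2+k_2^2+k_3^2)\Big)\qquad\text{if }k_1+k_2+k_3=0 .
\end{equation}
We use the following known result.

\begin{proposition}[{Well-posedness, \cite[Propositions 2.1 and 2.2]{AM}}]\label{wp}
Let $s\in\N$, $u_0\in H^s_0$ and $\eta\in L^2(0,T;H^s_0)$. Then \eqref{eq} has a solution $u\in C([0,T];H^s_0)$ with $u(0)=u_0$, unique in the associated Bourgain space. For fixed $\eta$, the map $u_0\mapsto u$ is locally Lipschitz from $H^s_0$ to $C([0,T];H^s_0)$.
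\end{proposition}

In particular, every trajectory is a uniform limit of trajectories that have the same control and are smooth in $x$.

\begin{proposition}[Stability]\label{stab}
For $s\in\N$ there are constants $c_s,C_s>0$ and $\kappa_s\ge1$, with $\kappa_s=1$ if $s\ne1$, having the following property. Let $u$ be a trajectory in $H_0^s$ on $[0,\tau]$ with control $\eta$. Let $y\in C^\infty([0,\tau];H^\infty_0)$ and $e=Ly-yy_x+\eta-y_t$. Then
\[
\sup_{[0,\tau]}\|u-y\|_s\le\kappa_s\exp\Big(C_s\int_0^\tau(1+\|y\|_{s+2})\,dt\Big)\Big(\|u(0)-y(0)\|_s+\int_0^\tau\|e\|_s\,dt\Big),
\]
provided the right-hand side is less than $c_s$.
\end{proposition}

A limit similar to the next one appears in \cite[Proposition 4.1]{Mon}, where the self-interaction of the large harmonic is cancelled by forcing the second harmonic. We do not assume that such a force is available.

\begin{proposition}[Transport limit]\label{transp}
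Let $k\in F$, $\zeta\in\cH(\{\pm k\})$, $f\in\cH(I)$ and $v\in H^s_0$. Let $z(\theta)$ solve $z_\theta=-(\zeta z)_x+f$, $z(0)=v$. For every $\varepsilon>0$ and all sufficiently small $\delta>0$ there is a trajectory with $u(0)=v$ and
\[
\sup_{0\le t\le\delta}\|\Pi(u(t)-z(t/\delta))\|_s+\|u(\delta)-z(1)\|_s<\varepsilon .
\]
\end{proposition}

For $l\ge1$ define
\[
\rho_lu=i\hat u_le^{ilx}-i\hat u_{-l}e^{-ilx}.
\]
The group $e^{\theta\rho_l}$ multiplies $\hat u_{\pm l}$ by $e^{\pm i\theta}$ and leaves the other coefficients unchanged.

\begin{proposition}[Resonant limit]\label{pump}
Let $l\ge1$, $\theta\in\R\setminus\{0\}$, $v\in H^\infty_0$ and $\varepsilon>0$. For every sufficiently small $\delta>0$ and every integer $m\ge m_0(\delta)$ there are $A,\Omega\in\R$ such that the solution of
\begin{equation}\label{pumpeq}
y_t=Ly-yy_x-(\xi y)_x,\qquad y(0)=v,\qquad \xi=2A\cos(mx+\Omega t),
\end{equation}
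satisfies $\sup_{0\le t\le\delta}\|y(t)-e^{(\theta t/\delta)\rho_l}v\|<\varepsilon$.
\end{proposition}

The solution of \eqref{pumpeq} is global and smooth, since $y+\xi$ solves \eqref{eq} with a smooth mean-zero force.

\section{Some Algebraic Results on Admissible Fields}\label{s3}

Fix $s\in\N$. A \emph{tube} is an open set $\cO\subset H^s_0$ with $\cO+\cH(F)=\cO$. We write $v\rightsquigarrow_\cO w$ if there are trajectories of arbitrarily short duration that start at $v$, stay in $\cO$, and end arbitrarily close to $w$. For fixed $v$, the set of such $w$ is closed. The relation is also transitive: by Proposition \ref{wp}, a control that keeps the trajectory from $w$ in $\cO$ does the same from all nearby states, and the final state depends continuously on the initial one.

Let $\mathfrak X$ be the space of affine vector fields
\[
X(u)=B_\xi u+Ku+f,\qquad B_\xi u:=-(\xi u)_x .
\]
Here $\xi\in C^\infty(\T)$ is real, $f\in H_0^\infty$, and $K$ is a linear operator on $H^0_0$ with a smooth kernel. We give $\mathfrak X$ the topology of $C^\infty$ convergence of $\xi$, $f$ and the kernel.

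The usual energy estimate for transport equations shows that the flow $e^{\theta X}$ acts on each $H^n_0$, $n\in\N$. It is jointly continuous in $\theta$ and the initial state, and has Lipschitz constant at most $e^{C|\theta|}$, with $C$ uniform on bounded subsets of $\mathfrak X$. We use two standard consequences.
\begin{itemize}
\item If $X_n\to X$, then $e^{\theta X_n}v\to e^{\theta X}v$ in $H^s_0$, uniformly for bounded $\theta$.
\item The broken curve that defines $(e^{\theta X/n}e^{\theta Y/n})^nv$ converges uniformly to the corresponding integral curve of $X+Y$ (Trotter's formula).
\end{itemize}
For smooth $v$ these follow by summing local errors. They extend to all $v\in H_0^s$ by the uniform Lipschitz bound.

\begin{definition}
A field $X\in\mathfrak X$ is \emph{admissible} if $v\rightsquigarrow_\cO e^{\theta X}v$ whenever $v\in H_0^\infty$, $\theta\in\R$, and $\cO$ is a tube containing the arc $\{e^{r\theta X}v:0\le r\le1\}$. It is \emph{strongly admissible} if the same holds for all $v\in H^s_0$.
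\end{definition}

\begin{lemma}\label{lie}
The admissible fields form a closed linear subspace of $\mathfrak X$. Suppose that $X$ is admissible and has the form $B_\xi$ or $\rho_l$, and that $Y=Y_0+f$ is admissible, with linear part $Y_0$. Then
\[
Z=Y_0X-XY_0-Xf
\]
is admissible. The same statements hold for strongly admissible fields.
\end{lemma}

\begin{proof}
All flows preserve $H_0^\infty$, so the proof is the same for both notions. Scalar multiples are covered by the definition. Limits and sums follow from the two facts above, because an arc is compact, a tube is open, and $\rightsquigarrow_\cO$ is transitive and closed in its second argument.

For the bracket, put $Y_\alpha=e^{-\alpha X}\circ Y\circ e^{\alpha X}$ for $\alpha\neq0$. The operator $e^{\alpha X}$ is either the push-forward of densities by a diffeomorphism or the rotation of one mode. In both cases $Y_\alpha\in\mathfrak X$, and $(Y_\alpha-Y)/\alpha\to Z$ in $\mathfrak X$ as $\alpha\to0$.

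Let $\Gamma\subset\cO$ be an arc of $Z$ starting at $v$. By compactness there are an open set $\cN\supset\Gamma$ and $\alpha_0>0$ such that $e^{\alpha X}\cN\subset\cO$ for $|\alpha|\le\alpha_0$. Fix a small $\alpha\in(0,\alpha_0)$ and apply Trotter's formula to $Y_\alpha/\alpha$ and $-Y/\alpha$. This gives a finite chain of arcs of $Y_\alpha$ and $Y$ that lies in $\cN$, starts at $v$, and ends as close as we wish to the end of $\Gamma$. Since
\[
e^{\theta Y_\alpha}=e^{-\alpha X}e^{\theta Y}e^{\alpha X},
\]
each arc of $Y_\alpha$ in $\cN$ can be replaced by three arcs, of $X$, $Y$ and $X$, that lie in $\cO$. Transitivity and closedness finish the proof.
\end{proof}

The next two lemmas pass from fast motions to a fixed time interval.

\begin{lemma}\label{glue}
Let $\gamma\in C([0,T];H^s_0)$ and $0=t_0<\dots<t_n=T$. For $0\le i<n$, let $w_i$ be an unforced solution on $[t_i,t_{i+1}]$ with $\|w_i-\gamma\|_s<\varepsilon$ there. Suppose that
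\[
w_{i-1}(t_i)\rightsquigarrow_{\cO_i}w_i(t_i),\qquad \cO_i=\{v:\|\Pi(v-\gamma(t_i))\|_s<\varepsilon\},\qquad0<i<n.
\]
Then some trajectory satisfies $u(0)=w_0(0)$, $\sup_t\|\Pi(u-\gamma)\|_s<2\varepsilon$ and $\|u(T)-\gamma(T)\|_s<2\varepsilon$.
\end{lemma}

\begin{proof}
Let $G_i$ be the set of states at time $t_i$ from which some control achieves both inequalities on $[t_i,T]$. It is open by Proposition \ref{wp}, and $w_{n-1}(T)\in G_n$.

Suppose that $w_i(t_{i+1})\in G_{i+1}$, where $i\ge1$. Starting from $w_{i-1}(t_i)$, move inside $\cO_i$ during a time $\tau$ to a state $v$ near $w_i(t_i)$. Then use the zero control until $t_{i+1}$. For small $\tau$, the first piece satisfies $\|\Pi(u-\gamma)\|_s<2\varepsilon$. As $\tau\to0$ and $v\to w_i(t_i)$, the second piece converges uniformly to $w_i$. Hence $w_{i-1}(t_i)\in G_i$. By downward induction $w_0(t_1)\in G_1$, and we use the zero control on $[0,t_1]$.
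\end{proof}

\begin{lemma}\label{split}
Let $s\ne1$, and let $(X_t)_{0\le t\le T}$ be a bounded family of admissible fields. If $y\in C^\infty([0,T];H_0^\infty)$ satisfies
\[
y_t=Ly-yy_x+X_t(y),
\]
then $y$ is trackable from its initial point.
\end{lemma}

\begin{proof}
Let $h=T/n$ and $t_i=ih$. Define unforced solutions $w_i$ on $[t_i,t_{i+1}]$ by
\[
w_0(0)=y(0),\qquad w_{i+1}(t_{i+1})=e^{hX_{t_i}}w_i(t_{i+1}).
\]
They are smooth. Put $d_i=\|w_i(t_i)-y(t_i)\|_s$ and $p_i(t)=y(t_i)+(t-t_i)(Ly-yy_x)(t_i)$. The function $p_i$ solves the unforced equation up to an error $O(h)$ in $H^s$. Since $\kappa_s=1$, Proposition \ref{stab} gives
\[
\sup_{[t_i,t_{i+1}]}\|w_i-p_i\|_s\le e^{Ch}(d_i+Ch^2)
\]
as long as $d_i$ is small. By Taylor's formula, $e^{hX_{t_i}}p_i(t_{i+1})=y(t_{i+1})+O(h^2)$ in $H^s$. Thus $d_{i+1}\le e^{Ch}d_i+Ch^2$, and induction gives $d_i=O(h)$. It follows that the $w_i$, and the arcs of $X_{t_i}$ joining them, lie within $O(h)$ of the corresponding values of $y$. Lemma \ref{glue} applies with $\varepsilon=O(h)$.
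\end{proof}

\begin{lemma}\label{fields}
\begin{enumerate}[(i)]
\item If $f\in H_0^\infty$ has no frequency in the classes of $U$, then the constant field $f$ is strongly admissible.
\item If $F\ne\{\pm g\}$, then $B_\xi$ is strongly admissible for every smooth $2\pi/g$-periodic $\xi$.
\item Let $F\ne\{\pm g\}$ and $s=0$. Let $S=(S_{kl})_{k,l\in\Z^*}$ be a Hermitian matrix with finitely many nonzero entries, acting on Fourier coefficients. Suppose that $S_{-k,-l}=\overline{S_{kl}}$, and that $S_{kl}=0$ unless $k\equiv l\pmod g$. Then $\partial_xS$ is admissible.
\end{enumerate}
\end{lemma}

\begin{proof}
We work in the complexification of the space of (strongly) admissible fields. By Proposition \ref{transp}, it contains the constant fields $e^{ikx}$, $k\in I$, and the operators $B_{e^{ikx}}$, $k\in F$.

(i) Let $\Sigma$ consist of $0$ and of all $l\ne0$ for which the constant field $e^{ilx}$ belongs to this space. The bracket of $B_{e^{ikx}}$ with $e^{ilx}$ is $i(k+l)e^{i(k+l)x}$. Together with $F\subset I\subset\Sigma$, this gives $\Sigma+F\subset\Sigma$. Hence $\Sigma\supset(I\cup\{0\})+g\Z$, and closedness gives (i).

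(ii) Let $\Sigma'$ be the set of $l\in g\Z$ for which $B_{e^{ilx}}$ belongs to the space. It is symmetric and contains $F$. The bracket of $B_{e^{ikx}}$ and $B_{e^{ilx}}$ is $\pm i(l-k)B_{e^{i(k+l)x}}$, so $\Sigma'$ contains the sum of any two distinct elements of $\Sigma'$. In particular $0\in\Sigma'$. By repeated subtraction, the least positive element of $\Sigma'$ divides all the others, so it equals $g$. Since $F$ has an element $\ge2g$, subtraction also gives $2g\in\Sigma'$. Adding $g$ repeatedly, we get $\Sigma'=g\Z$. Closedness gives (ii).

(iii) Take $m\in g\Z$ in Proposition \ref{pump}. By (ii) and Lemma \ref{split}, the solution of \eqref{pumpeq} on $[0,\delta]$ is trackable from $v$. Hence every $\rho_l$ is admissible.

For $p,q\in\Z^*$ put $K_{p,q}u=\partial_x(\hat u_{-q}e^{ipx}+\hat u_{-p}e^{iqx})$, and let $\chi_l=\mathbf 1_{\{l\}}-\mathbf 1_{\{-l\}}$. Then
\[
K_{l,-l}=l\rho_l,\qquad B_{e^{inx}}=-\frac12\sum_{p+q=n}K_{p,q},\qquad[\rho_l,K_{p,q}]=i\big(\chi_l(p)+\chi_l(q)\big)K_{p,q}.
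\]
Let $n=p+q$ be a nonzero multiple of $g$. The bracket $[\rho_{|p|},B_{e^{inx}}]$ is a finite combination of operators $K_{p',q'}$ with $p'+q'=n$, and the coefficient of $K_{p,q}$ is nonzero. Different unordered pairs with sum $n$ have different sequences $(\chi_l(p')+\chi_l(q'))_{l\ge1}$. So a polynomial in the maps $[\rho_l,\cdot\,]$ isolates $K_{p,q}$. The complexified space therefore contains every $K_{p,q}$ with $p+q\in g\Z$. Finally, $\partial_xS=\frac12\sum S_{kl}K_{k,-l}$, and this operator is real.
\end{proof}

\section{Approximate Tracking}\label{s4}

Cases (b) and (c) rest on two density statements, which are proved at the end of this section.

\begin{proposition}\label{densb}
Let $g$ be even. Consider the paths $y\in C^\infty([0,T];H^\infty_0)$ that satisfy
\[
y_t=Ly-yy_x-(\xi y)_x+f
\]
for some smooth $\xi(t,x)$ and $f(t,x)$, where $\xi$ is $2\pi/g$-periodic in $x$, and $f$ has zero mean and no frequency congruent to $g/2$ modulo $g$. These paths are dense in $C([0,T];H^4_0)$.
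\end{proposition}

\begin{proposition}\label{densc}
Consider the paths $y\in C^\infty([0,T];H^\infty_0)$ that satisfy
\[
y_t=Ly-yy_x+\partial_xS(t)y,
\]
where $S(t)$ is a smooth family of matrices as in Lemma \ref{fields}\textup{(iii)}, supported in a finite set independent of $t$. These paths are dense in $C([0,T];H^0_0)$.
\end{proposition}

We also need a balance law of Manley--Rowe type. For an odd function $\chi:\Z/g\Z\to\R$, set
\[
J_\chi(u)=\sum_{k\ne0}\frac{\chi(k)}k|\hat u_k|^2,\qquad
C_\chi(u)=\frac i3\sum_{k_1+k_2+k_3=0}\big(\chi(k_1)+\chi(k_2)+\chi(k_3)\big)\hat u_{k_1}\hat u_{k_2}\hat u_{k_3}.
\]
If $u$ is smooth in $x$ and $u_t=Lu-uu_x+r$, then differentiation and symmetrization give
\begin{equation}\label{MR}
\frac d{dt}J_\chi(u)=C_\chi(u)+2\re\sum_{k\ne0}\frac{\chi(k)}k\,\overline{\hat u_k}\,\hat r_k .
\end{equation}
Since $\chi$ is odd, a triple that contains a multiple of $g$ contributes nothing to $C_\chi$.

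\begin{proof}[\bf Proof of Theorem \ref{main}]
\textbf{Sufficiency.} In case (a), Lemma \ref{fields}(i) and the density of $H_0^\infty$ show that $v\rightsquigarrow_\cO w$ for any two points $v,w$ of a convex tube $\cO$. The set $\gamma([0,T])$ is compact and the unforced flow is jointly continuous. Hence, for a sufficiently fine subdivision, the unforced solutions with $w_i(t_i)=\gamma(t_i)$ satisfy the hypotheses of Lemma \ref{glue}. So $\gamma$ is trackable from its initial point.

For the other two cases, note that the trackable paths form a closed subset of $C([0,T];H_0^s)$. In case (b), the paths of Proposition \ref{densb} are trackable in $H_0^4$, by Lemmas \ref{lie}, \ref{split} and \ref{fields}(i),(ii). For every $s\le4$ they are therefore trackable in $H^s_0$, and they are dense in $C([0,T];H^s_0)$. Case (c) follows in the same way from Proposition \ref{densc} and Lemma \ref{fields}(iii).

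\medskip
\noindent\textbf{Necessity.} Write a trajectory as $u=a+q$, with $a\in\cH(F)$ and $q=\Pi u$. We shall find an open ball $\cN\subset\Pi H^s_0$, a continuous nonconstant function $\cI$ on $\cN$, and a constant $C$ such that
\begin{equation}\label{speed}
|\cI(q(t))-\cI(q(t'))|\le C|t-t'|\qquad\text{whenever }q([0,T])\subset\cN .
\end{equation}
This inequality passes to uniform limits, so it is enough to prove it for smooth initial data. It also rules out tracking: a path that moves fast enough between two points of $\cN$ where $\cI$ takes different values violates \eqref{speed}.

Let $P$ be the projection onto the frequencies in a symmetric subset of $U$. It annihilates $\eta$ and $aa_x$, and it commutes with multiplication by $a$. So $w=Pq$ satisfies
\begin{equation}\label{class}
w_t+(aw)_x=Lw-P(qq_x).
\end{equation}
If none of (a)--(c) holds, then at least one of the following three cases occurs.

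\smallskip
\emph{Case 1: $s\ge1$, and some $j\in U$ has $2j\ne0$.} Take $\cI=J_\chi$ with $\chi=\mathbf 1_{\{j\}}-\mathbf 1_{\{-j\}}$. The control does not contribute to \eqref{MR}, and neither $J_\chi$ nor $C_\chi$ involves $a$. Hence
\[
\Big|\frac d{dt}J_\chi(q)\Big|=|C_\chi(q)|\le C\|q\|_1^3,
\]
which gives \eqref{speed} on the unit ball.

\smallskip
\emph{Case 2: $s\ge5$, $g$ is even and $g/2\in U$.} Let $P$ correspond to the class $g/2$, and let $W=\partial_x^{-1}Pq$. By \eqref{class},
\[
W_t+aW_x=LW-\tfrac12P(q^2).
\]
The right-hand side is bounded in $L^\infty$ by $C(\|q\|_5+\|q\|_5^2)$. Integrating along the characteristics of $a$, we obtain \eqref{speed} on the unit ball for $\cI(q)=\|\partial_x^{-1}Pq\|_{L^\infty}$.

\smallskip
\emph{Case 3: $F=\{\pm g\}$ and $U\ne\emptyset$.} Let $P$ correspond to $U$, and let $\mathcal Y=PH^{-5}(\T)$. The vector fields $\xi\partial_x$ with $\xi\in\mathfrak s=\operatorname{span}\{1,\cos gx,\sin gx\}$ generate a three-dimensional Lie group $G$. It consists of the lifts of the M\"obius maps of the circle under $x\mapsto e^{igx}$. Its elements commute with translation by $2\pi/g$, so they act on $\mathcal Y$ by push-forward:
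\[
\langle\phi_*w,\varphi\rangle=\langle w,\varphi\circ\phi\rangle .
\]
For a smooth test function $\varphi$, this pairing is a smooth function of $(\phi,w)\in G\times\mathcal Y$.

Fix a nonzero trigonometric polynomial $w^0\in\mathcal Y$. The map $\xi\mapsto(\xi w^0)_x$ is injective on $\mathfrak s$, because $\xi w^0$ has zero mean and is nonzero when $\xi\ne0$. Let $\varphi_1,\varphi_2,\varphi_3$ be a basis of its range. Choose a nonzero trigonometric polynomial $\varphi_4\in\mathcal Y$ that is $L^2$-orthogonal to them. By the implicit function theorem, for $w$ near $w^0$ in $\mathcal Y$ there is a unique $\phi(w)\in G$ near the identity such that
\[
\langle\phi(w)_*w-w^0,\varphi_i\rangle=0,\qquad i=1,2,3,
\]
and $\phi(w)$ is smooth in $w$. The function $\cI_0(w)=\langle\phi(w)_*w,\varphi_4\rangle$ is smooth, and $d\cI_0(w^0)=\langle\cdot,\varphi_4\rangle$.

By uniqueness, $\phi(\psi_*w)=\phi(w)\psi^{-1}$ for $\psi\in G$ close to the identity. Hence $\cI_0(\psi_*w)=\cI_0(w)$, and $d\cI_0(w)[(\xi w)_x]=0$ for smooth $w$ and $\xi\in\mathfrak s$. Since $a(t)\in\mathfrak s$, equation \eqref{class} gives
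\[
\Big|\frac d{dt}\cI_0(Pq)\Big|\le C\|LPq-P(qq_x)\|_{H^{-5}}\le C(\|q\|+\|q\|^2)
\]
while $Pq$ is near $w^0$. This is \eqref{speed} for $\cI=\cI_0\circ P$ on a small ball centred at $w^0$.
\end{proof}

\begin{remark}
For $I=\{\pm1\}$, both real directions of the first harmonic must be left free in Corollary \ref{cor}. Suppose that only one is free. After a translation we may write $u=\alpha(t)\sin x+q$, with $q$ bounded in $L^2$. Then
\[
\frac d{dt}\int_\T q\sin2x\,dx\le-\frac\pi2\alpha^2+C(1+|\alpha|)\le C',
\]
which again limits the speed of $q$.
\end{remark}

\begin{proof}[Proof of Proposition \ref{densb}]
Let $P$ be the projection onto the frequencies congruent to $g/2$ modulo $g$. Its range consists of the \emph{antiperiodic} functions, those with $W(x+2\pi/g)=-W(x)$. It suffices to approximate a path $\gamma$ that is a polynomial in $t$ and a trigonometric polynomial in $x$. Put
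\[
\tilde\gamma=\gamma-P\gamma,\qquad h=\tfrac12P(\tilde\gamma^2),\qquad\cE(W)=W_t-LW+h,
\]
and let $\gamma^0$ be the part of $\gamma$ with frequencies in $g\Z$. Let $y=\tilde\gamma+W_x$ with $W$ antiperiodic. For $2\pi/g$-periodic $\xi$ we have
\[
P\big(y_t-Ly+yy_x+(\xi y)_x\big)=\partial_x\big(\cE(W)+(\gamma^0+\xi)W_x\big).
\]
Suppose that, near $[0,T]\times\T$,
\begin{equation}\label{goal}
0\text{ is a regular value of }(t,x)\mapsto W_x,\qquad\text{and}\qquad\cE(W)=0\text{ on }\{W_x=0\}.
\end{equation}
Then $\xi=-\gamma^0-\cE(W)/W_x$ is smooth and $2\pi/g$-periodic, and $y$ is a path of the required kind. We start from $W=\partial_x^{-1}P\gamma$ and reach \eqref{goal} by three antiperiodic perturbations, each arbitrarily small in $C([0,T];H^5)$.

\smallskip
\emph{Step 1: transversality.} Add $\alpha\cos(gx/2)+\beta\sin(gx/2)$ to $W$. The derivative of $(W_x,W_{xx})$ with respect to $(\alpha,\beta)$ is invertible everywhere. By Sard's theorem, for almost every $(\alpha,\beta)$ the origin is a regular value of $(t,x)\mapsto(W_x,W_{xx})$. Fix such a small pair.

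We call the zeros of this map \emph{folds}. They are isolated, and the Jacobian at a fold is $W_{xt}W_{xxx}\ne0$. Choose a compact interval $\mathcal T$ that contains $[0,T]$ in its interior and has no fold over its endpoints. From now on we work on $\mathcal T\times\T$, which contains finitely many folds.

\smallskip
\emph{Step 2: solving the equation near the folds.} Let $(t_*,x_*)$ be a fold. The functions $W$ and $h$ are analytic, and $\cE(V)=0$ can be written as $\partial_x^5V=V_t+V_{xxx}+h$. The Cauchy--Kovalevskaya theorem gives an analytic solution $V$ near the fold with $\partial_x^jV=\partial_x^jW$ on $\{x=x_*\}$ for $0\le j\le4$. Thus $V-W$ is divisible by $(x-x_*)^5$.

Let $\psi\in C_c^\infty(\R^2)$ equal $1$ near the origin, and add to $W$ the function
\[
\psi\Big(\frac{t-t_*}\ell,\frac{x-x_*}\ell\Big)(V-W).
\]
As $\ell\to0$, it is $O(\ell)$ in $C^4$, bounded in $C^5$, and supported in a square of side $O(\ell)$. Its norm in $C(\mathcal T;H^5)$ is therefore $O(\ell^{1/2})$. We do this at all folds with the same $\psi$ and $\ell$, which preserves antiperiodicity.

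The map $(W_x,W_{xx})$ changes only near its nondegenerate zeros, by a $C^1$-small amount, and it still vanishes at them. For small $\ell$ its zeros are thus unchanged and remain nondegenerate. Now $\cE(W)=0$ near every fold.

\smallskip
\emph{Step 3: the rest of the zero set.} Let $\mathcal Z=\{W_x=0\}$. At each point of $\mathcal Z$, either $W_{xx}\ne0$ or $W_{xt}W_{xxx}\ne0$. So $0$ is a regular value of $W_x$, and every time slice of $\mathcal Z$ is finite. By Step 2, the compact set $\mathcal Z\cap\operatorname{supp}\cE(W)$ lies in $\{W_{xx}\ne0\}$. Hence there is a smooth function $c(t,x)$, $2\pi/g$-periodic in $x$, such that
\[
120\,c\,W_{xx}^5=\cE(W)\quad\text{on }\mathcal Z .
\]
Take an odd $\phi\in C_c^\infty(\R)$ with $\phi(\sigma)=\sigma^5$ near $0$. For small $\lambda>0$ put
\[
V_\lambda=c\,\lambda^5\phi(W_x/\lambda).
\]
This function is antiperiodic and equals $cW_x^5$ near $\mathcal Z$. On $\mathcal Z$ we therefore have $\partial_tV_\lambda=\partial_x^3V_\lambda=0$ and $\partial_x^5V_\lambda=120\,cW_{xx}^5$, so that $\cE(W+V_\lambda)=0$ there.

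The functions $\phi(\sigma)/\sigma$ and $\phi'(\sigma)/\sigma$ are smooth and bounded. Consequently $(W+V_\lambda)_x$ equals $W_x$ times a smooth function of the form $1+O(\lambda^3)$. For small $\lambda$, it follows that $W+V_\lambda$ satisfies \eqref{goal}.

Finally, $\partial_x^5V_\lambda$ is bounded uniformly in $\lambda$ and is supported in $\{|W_x|\le C\lambda\}$. The time slices of $\mathcal Z$ are finite and $\mathcal T$ is compact, so the measure of the time slices of this support tends to $0$ uniformly. Hence $V_\lambda\to0$ in $C(\mathcal T;H^5)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{densc}]
It suffices to approximate a smooth path $\gamma$ with values in a fixed finite-dimensional space of trigonometric polynomials.

\smallskip
\emph{Step 1: restoring the balance laws.} For each triple $\nu=(j_1,j_2,j_3)$ in $\Z/g\Z$ with zero sum, put $\ell_\nu(\chi)=\chi(j_1)+\chi(j_2)+\chi(j_3)$. An odd function annihilated by every $\ell_\nu$ is a homomorphism $\Z/g\Z\to\R$, and so it vanishes. The $\ell_\nu$ therefore span the dual of the space of odd functions. Hence there are smooth real functions $c_\nu(t)$ with
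\[
\frac d{dt}J_\chi(\gamma)-C_\chi(\gamma)=\sum_\nu c_\nu(t)\,\ell_\nu(\chi)\qquad\text{for all odd }\chi .
\]

Fix $\varepsilon>0$ and a large integer $M$. We treat the triples one after another. For each $\nu$, choose $N_\nu$ much larger than $gM$ and than all frequencies used so far, including those of $\gamma$. Choose integers $n_1\equiv j_1$ and $n_2\equiv j_2$ within distance $g$ of $N_\nu$ and $3N_\nu$ respectively, and let $n_3=-n_1-n_2$. Define the blocks $\mathcal B_{\nu,i}=n_i+g\{-M,\dots,M\}$ and set
\[
y=\gamma+\frac{2\varepsilon}{\sqrt M}\sum_\nu\sum_{i=1}^3\sum_{k\in\mathcal B_{\nu,i}}\cos\big(kx+\vartheta_\nu(t)\big).
\]
The blocks, their opposites and the spectrum of $\gamma$ are pairwise disjoint. So $\|y-\gamma\|\le C(g)\varepsilon$, and $J_\chi(y)-J_\chi(\gamma)$ does not depend on $t$.

Consider three frequencies of $y$ with zero sum, not all belonging to $\gamma$, and let $N_\nu$ be the largest scale among them. At least two of them have that scale. If exactly two do, they lie in opposite blocks. The third is then a multiple of $g$, and the triple does not contribute to $C_\chi$. If all three do, they lie one in each of the blocks $\mathcal B_{\nu,i}$, or one in each of their opposites. This is because $\pm(1,3,-4)$ are, up to order, the only zero-sum triples in $\{\pm1,\pm3,\pm4\}$.

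There are $3M^2+3M+1$ zero-sum triples in $\{-M,\dots,M\}^3$. Therefore
\[
C_\chi(y)=C_\chi(\gamma)-\Lambda_M\sum_\nu\ell_\nu(\chi)\sin3\vartheta_\nu,\qquad\Lambda_M=4\varepsilon^3M^{-3/2}(3M^2+3M+1).
\]
Since $\Lambda_M\to\infty$, for large $M$ we can choose the smooth phases $\vartheta_\nu=-\frac13\arcsin(c_\nu/\Lambda_M)$. Then
\begin{equation}\label{bal}
\frac d{dt}J_\chi(y)=C_\chi(y)\qquad\text{for all odd }\chi .
\end{equation}

\smallskip
\emph{Step 2: the matrix $S$.} Let $R=\partial_x^{-1}(y_t-Ly+yy_x)$, which is a trigonometric polynomial in $x$. For $j\in\Z/g\Z$ put
\[
\sigma_j=\sum_{k\equiv j}|\hat y_k|^2,\qquad\beta_j=\sum_{k\equiv j}\overline{\hat y_k}\,\hat R_k .
\]
Every class contains a block, so $\sigma_j>0$. By \eqref{MR} and \eqref{bal}, $\sum_j\chi(j)\im\beta_j=0$ for all odd $\chi$. The function $j\mapsto\im\beta_j$ is itself odd, because $\beta_{-j}=\overline{\beta_j}$. Hence every $\beta_j$ is real. For $k\equiv l\equiv j$ define
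\[
S_{kl}=\frac{\hat R_k\overline{\hat y_l}+\hat y_k\overline{\hat R_l}}{\sigma_j}-\frac{\beta_j}{\sigma_j^2}\,\hat y_k\overline{\hat y_l},
\]
and let $S_{kl}=0$ if $k\not\equiv l$. This matrix has the required symmetries and support, it is smooth in $t$, and $Sy=R$.
\end{proof}

\section{Proofs of Propositions \ref{stab}--\ref{pump}}\label{s5}

\subsection{Proof of Proposition \ref{stab}}
By Proposition \ref{wp} we may assume that $u(0)$ is smooth. The difference $r=u-y$ satisfies
\[
r_t=Lr-rr_x-(yr)_x+e .
\]
The operator $L$ is skew-adjoint on $H^s_0$. The Leibniz rule and one integration by parts give
\[
|\langle(yr)_x,r\rangle_s|\le C\|y\|_{s+2}\|r\|_s^2 .
\]
Similarly, $\langle rr_x,r\rangle_s$ vanishes for $s=0$ and is $O(\|r\|_s^3)$ for $s\ge2$. Thus, if $s\ne1$ and $\|r\|_s\le1$,
\[
\frac d{dt}\|r\|_s\le C(1+\|y\|_{s+2})\|r\|_s+\|e\|_s .
\]
Gronwall's lemma and a continuity argument give the result with $\kappa_s=1$.

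For $s=1$ we use a normal form correction, as in \cite{Sha,BIT}. The term $-rr_x$ contributes
\[
i\sum_{k_1+k_2+k_3=0}k_1k_2k_3\,\hat r_{k_1}\hat r_{k_2}\hat r_{k_3}
\]
to $\frac d{dt}\|r\|_1^2$. By \eqref{res}, this is the derivative along $r_t=Lr$ of
\[
\Lambda(r)=\sum_{k_1+k_2+k_3=0}\frac{\hat r_{k_1}\hat r_{k_2}\hat r_{k_3}}{3+\frac52(k_1^2+k_2^2+k_3^2)} .
\]
The multiplier is at most $k_1^{-2}$, so the associated trilinear form is bounded on $L^2$. Moreover,
\[
\|r_t-Lr\|\le C\big(\|r\|_1^2+\|y\|_1\|r\|_1\big)+\|e\| .
\]
As long as $\|r\|_1$ is below a fixed small constant, the quantity $E=\|r\|_1^2-\Lambda(r)$ therefore lies between $\frac12\|r\|_1^2$ and $2\|r\|_1^2$ and satisfies
\[
E'\le C(1+\|y\|_3)E+C\|e\|_1E^{1/2}.
\]
We conclude as before. \qed

\subsection{Proof of Proposition \ref{transp}}
Choose $\tilde v\in H_0^\infty$ close to $v$. Let $\tilde z$ be the solution of the transport equation starting from $\tilde v$, and put $w(t)=\tilde z(t/\delta)$. Then $\sup_{[0,1]}\|\tilde z-z\|_s\le C\|\tilde v-v\|_s$.

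Write $\zeta=2\re(\beta e^{ikx})$. Take $\psi_n\in C_c^\infty(0,\delta)$ with $0\le\psi_n\le1$ and $\psi_n\to1$ pointwise, and set
\[
a_n=2\re(\alpha_n(t)e^{ikx}),\qquad\alpha_n(t)=\psi_n(t)\,\frac\beta\delta\,\big(1+i\sqrt2\sin nt\big).
\]
For fixed $\delta$, we have $\alpha_n\to\beta/\delta$ and $\alpha_n^2\to0$ weakly-$*$ in $L^\infty(0,\delta)$. Since $a_n\partial_xa_n=2\re(ik\alpha_n^2e^{2ikx})$, the functions
\[
h_n(t)=-\int_0^t\Big(\big((a_n-\zeta/\delta)w\big)_x+a_n\partial_xa_n\Big)\,dt'
\]
tend to $0$ in $C([0,\delta];H^N)$ for every $N$.

Put $y_n=a_n+w+h_n$ and $\eta_n=\partial_ta_n-La_n+f/\delta$. The function $\eta_n$ takes values in $\cH(I)$, and a direct computation gives
\[
Ly_n-y_n\partial_xy_n+\eta_n-\partial_ty_n=L(w+h_n)-(a_nh_n)_x-(w+h_n)(w+h_n)_x=:e_n .
\]
Consequently
\[
\limsup_{n\to\infty}\int_0^\delta\|e_n\|_s\,dt\le C(\tilde v)\delta,\qquad
\limsup_{n\to\infty}\int_0^\delta\|y_n\|_{s+2}\,dt\le\sqrt3\,\|\zeta\|_{s+2}+C(\tilde v)\delta .
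\]
Once $\delta$ is small in terms of $\tilde v$ and $n$ is large, the exponential factor in Proposition \ref{stab} is bounded by a constant depending only on $s$ and $\zeta$. Replacing $\eta_n$ by a piecewise constant approximation changes $e_n$ by an arbitrarily small amount in $L^1(0,\delta;H^s)$.

Choose first $\tilde v$, then $\delta$, then $n$, and finally this approximation. Proposition \ref{stab} shows that the trajectory starting from $v$ is as close to $y_n$ in $C([0,\delta];H^s_0)$ as we wish. The claim follows because $\Pi a_n=0$ and $a_n(0)=a_n(\delta)=0$. \qed

\subsection{Proof of Proposition \ref{pump}}
Fix $\delta\in(0,1)$ and let $m\to\infty$. Implicit constants may depend on $l$, $\theta$, $\delta$ and $v$. All terms $o(1)$ are uniform in $t\in[0,\delta]$. Choose
\[
\Delta=-\operatorname{sgn}(\theta)\,m^{7/2},\qquad\Omega=\omega_{l+m}-\omega_l-\Delta,\qquad A=\Big(\frac{|\theta|\,m^{7/2}}{\delta\,l(l+m)}\Big)^{1/2}\lesssim m^{5/4}.
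\]
Put $z_k=e^{-ik\Omega t/m}\hat y_k$ and $\lambda_k=\omega_k-k\Omega/m$. Then \eqref{pumpeq} becomes
\begin{equation}\label{zeq}
\dot z_k=i\lambda_kz_k-ikA(z_{k-m}+z_{k+m})+N_k,\qquad|N_k|\le|k|\,\|y\|^2,
\end{equation}
where $N_k$ comes from $-yy_x$.

\smallskip
\emph{Step 1: the divisors.} Set
\[
\mu_k=m+|k|,\qquad D_k=\lambda_{k+m}-\lambda_k,\qquad E_k=\lambda_{k+m}-\lambda_{k-m}.
\]
Then $D_{k-m}=D_{-k}$, $E_k=D_k+D_{-k}$ and $D_l=D_{-l-m}=\Delta$. From \eqref{res},
\[
D_k-\Delta=m(k-l)(k+l+m)\big(3+5m^2+5k(k+m)+5l(l+m)\big).
\]
The last factor is $\gtrsim\mu_k^2$. For $k\notin\{l,-l-m\}$ and large $m$, we deduce that
\begin{equation}\label{Dk}
|D_k|\gtrsim m\,|k-l|\,|k+l+m|\,\mu_k^2\gtrsim\mu_k^4 .
\end{equation}
In particular, $|D_k|\ge m^{7/2}$ for all $k$. Also,
\[
E_k=10k^4m+20k^2m^3+6k^2m+2(\omega_m-\Omega),\qquad\omega_m-\Omega=O(m^4).
\]
Together with $E_{\pm l}=\Delta+D_{-l}$, this gives
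\begin{equation}\label{Ek}
|E_k|\gtrsim mk^4\quad\text{for }|k|>m/2,\qquad|E_{\pm l}|\gtrsim m^4 .
\end{equation}

\smallskip
\emph{Step 2: the $L^2$ norm is almost conserved.} Let $Z_k=z_{k+m}\overline{z_k}$ and $Y_k=z_{k+m}\overline{z_{k-m}}$. The nonlinearity conserves the $L^2$ norm, so \eqref{zeq} gives
\[
\frac d{dt}\|y\|^2=-2Am\sum_k\im Z_k .
\]
Up to terms containing $N$, it also gives
\[
\frac d{dt}\re Z_k=-D_k\im Z_k+(k+m)A\im Y_{k+m}-kA\im Y_k .
\]
Again up to terms containing $N$, the derivative of $\|y\|^2-2Am\sum D_k^{-1}\re Z_k$ is therefore
\[
\sum_kb_k\im Y_k,\qquad b_k=2A^2mk\big(D_k^{-1}-D_{-k}^{-1}\big).
\]
Let $\Sigma=\{k:|k|>m/2\}\cup\{\pm l\}$. For $k\notin\Sigma$, \eqref{Dk} gives $|D_{\pm k}|\gtrsim m^4|k\mp l|$, and hence $|b_k|\lesssim m^{-1/2}$. For $k\in\Sigma$ we have $|b_k|\lesssim|k|$, so \eqref{Ek} gives $|b_k/E_k|\lesssim m^{-1}\mu_k^{-3}$. Define
\[
Q=\|y\|^2-\sum_k\frac{2Am}{D_k}\re Z_k+\sum_{k\in\Sigma}\frac{b_k}{E_k}\re Y_k .
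\]
The coefficients of both sums tend to $0$ uniformly, so $Q=(1+o(1))\|y\|^2$.

The derivative of $\re Y_k$ contains the term $-E_k\im Y_k$, which cancels $b_k\im Y_k$ for $k\in\Sigma$. Three kinds of terms remain in $\dot Q$.
\begin{itemize}
\item The sum $\sum_{k\notin\Sigma}b_k\im Y_k$ is $O(m^{-1/2})\|y\|^2$.
\item The terms of \eqref{zeq} containing $A$, inserted in the last sum of $Q$, are bounded by
\[
C\sup_{k\in\Sigma}\big(A\mu_k|b_k/E_k|\big)\|y\|^2\lesssim m^{-7/4}\|y\|^2 .
\]
\item For a sum with coefficients $c_k$, the terms containing $N$ are bounded by $C\|(\mu_kc_k)\|_{\ell^2}\|y\|^3$. For $c_k=2Am/D_k$, \eqref{Dk} gives
\[
\|(\mu_kc_k)\|_{\ell^2}\lesssim m^{9/4}\Big(m\cdot m^{-7/2}+\Big(\sum_k\mu_k^{-6}\Big)^{1/2}\Big)\lesssim m^{-1/4}.
\]
For $c_k=b_k/E_k$, $k\in\Sigma$, this norm is $O(m^{-5/2})$.
\end{itemize}
Thus $|\dot Q|\lesssim m^{-1/4}(\|y\|^2+\|y\|^3)$. A continuity argument yields
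\begin{equation}\label{norm}
\|y(t)\|=\|v\|+o(1).
\end{equation}

\smallskip
\emph{Step 3: the individual modes.} Fix $k\ge1$ and put
\[
\tilde z_k=z_k+kA\Big(\frac{z_{k+m}}{D_k}-\frac{z_{k-m}}{D_{-k}}\Big)=z_k+o(1).
\]
By \eqref{zeq}, \eqref{norm} and the fact that $Am/|D_{\pm k}|\to0$,
\[
\dot{\tilde z}_k=i\lambda_k\tilde z_k+N_k-\frac{ik(k+m)A^2}{D_k}(z_k+z_{k+2m})+\frac{ik(k-m)A^2}{D_{-k}}(z_k+z_{k-2m})+o(1).
\]
By \eqref{Dk}, both fractions are $O(m^{-1/2})$, except for the first one when $k=l$. In that case
\[
-\frac{l(l+m)A^2}{D_l}=\frac\theta\delta .
\]
To remove the term $i(\theta/\delta)z_{l+2m}$, we subtract $\theta z_{l+2m}/(\delta E_{l+m})$ from $\tilde z_l$. This produces only $o(1)$ errors, since $|E_{l+m}|\gtrsim m^5$. With $\theta_l=\theta$ and $\theta_k=0$ for $k\ne l$, we obtain
\[
\dot{\tilde z}_k=i(\lambda_k+\theta_k/\delta)\tilde z_k+N_k+o(1).
\]
Let $v^*(t)=e^{(\theta t/\delta)\rho_l}v$. Integrating and returning to $y$, we find that for every fixed $k\neq0$
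\begin{equation}\label{modes}
|\hat y_k(t)-\hat v^*_k(t)|\le\delta\big(|\omega_k|\,\|v\|+|k|\,\|v\|^2\big)+o(1).
\end{equation}

\smallskip
\emph{Step 4: conclusion.} Since $|\hat v_k^*|=|\hat v_k|$,
\[
\|y-v^*\|^2=\|y\|^2-\|v\|^2+2\langle v^*-y,v^*\rangle\le\|y\|^2-\|v\|^2+2\sum_k|\hat v_k|\,|\hat y_k-\hat v_k^*| .
\]
By \eqref{norm}, \eqref{modes} and dominated convergence,
\[
\limsup_{m\to\infty}\ \sup_{[0,\delta]}\|y-v^*\|^2\le2\delta\sum_k|\hat v_k|\big(|\omega_k|\,\|v\|+|k|\,\|v\|^2\big).
\]
The sum is finite because $v$ is smooth, and it does not depend on $\delta$. The right-hand side is therefore less than $\varepsilon^2$ for small $\delta$. \qed

\end{document}
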